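# Extremal Sets of Continuous Linear Programs with Entire Data

Claude

*Autonomous unpublished manuscript*

## INTRODUCTION

Levinson [1], extending work of Tyndall [2], proves by weak compactness that a continuous linear programming problem with a kernel $K(t,s)$, and its dual, have bounded measurable extremals. It will be shown that for a single component of the extremals nothing more can be said, even when $B$ is constant and the other data are entire functions. Every bounded measurable nonnegative function is, on the whole time interval, the first component of the unique extremal of such a problem. More generally, the sets formed by the first components of the extremals will be determined exactly.

Earlier results suggest that analytic data should give more regularity. The form of solutions is studied by Perold [3] and Jóhannesson and Hanson [4], and for a class with constant coefficients by Shindin and Weiss [5]. Pullan [6] obtains piecewise analytic solutions for separated problems with constant matrices, piecewise analytic data and a nonempty bounded feasible set. The closest work is that of Sussmann [7] on finite-dimensional control systems with a scalar input entering linearly. He shows that no regularity theorem holds for $C^\infty$ systems, whereas for analytic systems controls analytic on a dense open set suffice. By Theorem 1 below, a linear problem with an entire kernel need not have an extremal that is continuous at even one point.

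The time interval will be $[0,1]$. Inequalities between matrices hold entrywise, $B'$ is the transpose of $B$, and $|B|$ is the sum of the absolute values of its entries. Let $B$ and $K$ be $n\times m$. The Primal Problem is to maximize $\int_0^1 z\cdot\alpha\,dt$ over bounded measurable $z\ge0$ with

$$B(t)z(t)\le\gamma(t)+\int_0^tK(t,s)z(s)\,ds. \tag{1.1}$$

The Dual Problem is to minimize $\int_0^1 w\cdot\gamma\,dt$ over bounded measurable $w\ge0$ with

$$B'(t)w(t)\ge\alpha(t)+\int_t^1K'(s,t)w(s)\,ds. \tag{1.2}$$

Optimal solutions are called extremals. The strongest hypothesis used in [1] is the following.

**(H)** *The data are continuous, $\gamma\ge0$ and $K\ge0$. For some $\delta>0$ and all $t$, each entry of $B(t)$ is $0$ or at least $\delta$, and no column of $B(t)$ vanishes.*

Functions equal almost everywhere will be identified, and constraints are required almost everywhere. Under (H) this makes no difference, since on an exceptional null set one can take $z=0$ and $w$ a large constant vector.

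By [1, Theorems 1–3], (H) implies that both problems have extremals and that their values agree. For feasible $z$ and $w$, Fubini's theorem writes the difference of the objectives as the integral of the sum of the two products in (1.3). Hence feasible $z$ and $w$ are both extremal if and only if

$$w\cdot[\text{slack in (1.1)}]=0,\qquad z\cdot[\text{slack in (1.2)}]=0\quad\text{a.e.} \tag{1.3}$$

A set $S$ of scalar functions on $[0,1]$ will be called *admissible* if it is nonempty, convex and closed in $L^2$, and there is an $R$ such that $0\le\zeta\le R$ for all $\zeta\in S$. An *entire* function is one holomorphic on all of $\mathbb C$ or $\mathbb C^2$ and real for real arguments.

**THEOREM 1.** *Under* (H) *the first components of the extremals of the Primal Problem form an admissible set. Conversely, there exist a constant matrix $B$, a constant vector $\alpha$ and an entire kernel $K$ with the following property. For every admissible $S$ there is an entire $\gamma$, positive on $[0,1]$, such that* (H) *holds and $z\mapsto z_1$ maps the extremals of the Primal Problem one-to-one onto $S$.*

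**COROLLARY.** *With these $B$, $\alpha$, $K$, each of the following occurs for some entire $\gamma>0$ for which the extremal $z$ is unique.*

(i) *$z_1$ is discontinuous at every point of $[0,1]$, however it is changed on a null set.*

(ii) *For a prescribed sequence $\epsilon_N\to0$ and all large $N$, the $L^1$ distance from $z_1$ to every step function with at most $N$ jumps is at least $\epsilon_N$.*

Thus no rate of $L^1$ convergence to the extremal can be asserted for step function approximations, such as those in [1, Section 4], on any choice of meshes.

**THEOREM 2.** *If* (H) *holds and $\gamma>0$, the first components of the extremals of the Dual Problem form an admissible set. Conversely, there exist a constant matrix $B$, a constant vector $\gamma>0$ and an entire kernel $K$ with the following property. For every admissible $S$ there is an entire $\alpha$ such that* (H) *holds and $w\mapsto w_1$ maps the extremals of the Dual Problem one-to-one onto $S$.*

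REMARK. The direct sum of these two problems, with its rows reordered, realizes any two admissible sets at once, as the sets of first components of the primal and of the dual extremals.

The dimensions in Theorems 1 and 2 are absolute constants, which have not been minimized. If a single function is to be prescribed and a final interval may be excepted, the least dimensions can be found.

**THEOREM 3.** (a) *Let $0<\tau<1$ and let $\zeta:[0,\tau]\to[0,1]$ be measurable. There is a problem satisfying* (H), *with $m=n=2$, constant $B$ and entire $\alpha,\gamma,K$, whose Primal Problem has a unique extremal $z$, and $z_1=\zeta$ on $[0,\tau]$.*

(b) *Let* (H) *hold, with $B,\alpha,\gamma$ analytic on $[0,1]$ and $K$ analytic on $[0,1]^2$. If $m=1$ or $n=1$, the Primal Problem has a piecewise analytic extremal, with finitely many pieces.*

Nothing is claimed in Theorems 1 and 2 for constant, polynomial or convolution kernels.

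Theorem 3(a) rests on a simple fact: an analytic constraint that is tight on a later interval can fix all moments of $z$ on an earlier one. Theorems 1 and 2 need more, since no later interval is available at the end, and since arbitrary convex conditions must be expressed. The proof uses infinitely many intervals accumulating at $t=1$. A description of the whole of $z_1$ is passed from each interval to the next in the coefficients of rapidly oscillating functions. The intervals come from Fuller's chattering phenomenon [8], in its variant with cost $\int|x|$ (see also [9]). The oscillating functions come from Prouhet's sign pattern [10]. What is needed of these two classical devices is proved below.

## 2. AUXILIARY SYSTEM

Sign conditions are ignored in this section. A *system* consists of finitely many unknown measurable functions $y=(y_1,\dots,y_d)$, each confined to a given compact interval, and finitely many inequalities

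$$Dy(t)+\int_0^tH(t,s)y(s)\,ds\le f(t), \tag{2.1}$$

where $D$ is constant and $H$ and $f$ are entire. Equations, and upper bounds on absolute values, count as pairs of inequalities.

**LEMMA 2.1.** *There exist $d$, $D$, $H$ and a constant $C_0$ with the following property. For each admissible $S$ with $R=1$ there is an entire $f$, with $|f|\le C_0$ on $[0,1]$, such that $y\mapsto y_1$ maps the solutions of (2.1) with $0\le y\le1$ one-to-one onto $S$.*

The system will be built in stages. A condition *can be imposed* if unknowns and inequalities can be added so that an old solution extends to a new one exactly when it satisfies the condition, and then extends in only one way.

Let $\mu\in(2,3)$ be a root of $\mu^4-2\mu^3-2\mu^2-2\mu+1$; the polynomial changes sign on this interval. Put

$$I_k=(1-\mu^{-k},\,1-\mu^{-k-1}),\qquad k\ge0,$$

and let $I_k$ be empty for $k<0$. Let $\chi_r$ be the characteristic function of the union of the $I_k$ with $k\equiv r\pmod4$.

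**LEMMA 2.2.** *There is a system which has exactly one solution, and $\chi_0,\dots,\chi_3$ are among the components of that solution.*

PROOF. Let $\lambda=\mu^2$, and let $u(\rho)=(-1)^j$ for $\lambda^j<\rho<\lambda^{j+1}$, $j\in\mathbb Z$. Define $x$ by $\ddot x=u$, $x(0)=\dot x(0)=0$. Then $x(\lambda\rho)=-\lambda^2x(\rho)$. Since $\ddot x=1$ on $(1,\lambda)$, this gives

$$\dot x(1)=-\frac{\lambda-1}{\lambda+1},\qquad x(1)=-\frac{(\lambda-1)^3}{2(\lambda+1)(\lambda^2+1)},$$

and so

$$x(\mu)=\frac{\mu^2(\mu-1)^2(\mu^4-2\mu^3-2\mu^2-2\mu+1)}{2(\lambda+1)(\lambda^2+1)}=0.$$

On $[1,\lambda]$ the function $x$ is convex and $x(1)<0$, so $x$ is negative before $\mu$ and positive after it. By scaling, $\operatorname{sgn}x(\rho)=u(\rho/\mu)$ a.e. Therefore $p(\rho)=\lambda x(\rho/\mu)$ satisfies

$$\ddot p=\operatorname{sgn}x,\qquad \operatorname{sgn}p=-u\quad\text{a.e.} \tag{2.2}$$

For an integer $i$ put

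$$u_i(t)=u(\mu^i(1-t)),\qquad x_i(t)=\mu^{-2i}x(\mu^i(1-t)),\qquad p_i(t)=\mu^{-2i}p(\mu^i(1-t)).$$

Consider unknowns $U,X,Y$ with values in $[-1,1]$, subject to

$$X(t)=x_i(0)+\dot x_i(0)t+\int_0^t(t-s)U(s)\,ds,$$

$$|X(t)|\le(1-t)^2,\qquad |X(t)|\le Y(t),\qquad \int_0^tY\,ds\le\int_0^1|x_i|\,ds.$$

One solution is $(u_i,x_i,|x_i|)$. For any solution, $X-x_i$ vanishes together with its derivative at $0$ and at $1$. By (2.2) and two integrations by parts,

$$0\ge\int_0^1(Y-|x_i|)\ge\int_0^1\ddot p_i\,(X-x_i)=\int_0^1p_i(U-u_i)=\int_0^1|p_i|(1-u_iU).$$

The last integrand is nonnegative and $p_i\ne0$ a.e. Hence $U=u_i$, and then $X=x_i$ and $Y=|x_i|$.

Now $u_i=1$ on $I_k$ exactly when $k\equiv i-1$ or $i-2\pmod 4$. Thus

$$\chi_r=\tfrac12(1+u_{r+1})\cdot\tfrac12(1+u_{r+2}).$$

If $\chi$ takes only the values $0,1$ and $|y|\le C$, then, as is familiar in integer programming, $v=\chi y$ is equivalent to

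$$|v|\le C\chi,\qquad |v-y|\le C(1-\chi). \tag{2.3}$$

Taking the above systems for $i=1,\dots,5$ and forming the products by (2.3) proves the lemma.

The next lemma imposes countably many moment conditions with finitely many inequalities.

**LEMMA 2.3.** *Let $y$ be a vector of unknowns and $r\in\{0,1,2,3\}$. For $l\ge0$ let $P_l$ and $\tilde P_l$ be vectors of real polynomials, and let $|c_l|\le2$, with all $c_l=0$ if $r\ne0$. Then the condition*

$$\int_{I_k}P_l\cdot y\,dt+\int_{I_{k+1}}\tilde P_l\cdot y\,dt=\begin{cases}c_l,&k=0,\\0,&k\ne0,\end{cases} \tag{2.4}$$

*for all $l\ge0$ and all integers $k\equiv r\pmod4$, can be imposed. The $c_l$ affect only $f$, which is bounded on $[0,1]$ independently of them.*

PROOF. By Lemma 2.2 and (2.3), adjoin the $\chi_i$ and the vector $v=(\chi_ry,\chi_{r+1}y)$. Choose $0<\epsilon_l\le1/l!$ so that

$$\epsilon_l\,(|P_l(s)|+|\tilde P_l(s)|)\le1/l!\qquad\text{for complex }|s|\le l.$$

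The functions

$$G(t,s)=\sum_l\epsilon_lt^l\,(P_l(s),\tilde P_l(s)),\qquad F(t)=\sum_l\epsilon_lc_lt^l$$

are entire, and $|F|\le 6$ on $[0,1]$. Add the constraint

$$\Bigl|\int_0^tG(t,s)\cdot v(s)\,ds-F(t)\Bigr|\le C\,(1-\chi_{r+2}(t)), \tag{2.5}$$

where $C$ bounds the left side for all permitted $v$ and $c_l$.

The constraint says exactly that the left side vanishes on each $I_{k+2}$ with $k\equiv r$. On such an interval $v=0$. So if $M_{lk}$ denotes the left side of (2.4), the expression inside the absolute value equals

$$\sum_l\epsilon_lt^l\Bigl(\sum_{i\le k,\ i\equiv r}M_{li}-c_l\Bigr),\qquad t\in I_{k+2}.$$

A convergent power series vanishes on an interval if and only if all its coefficients vanish. Taking differences in $k$ shows that (2.5) is equivalent to (2.4), and the lemma is proved.

Four applications with $\tilde P_l=0$ show in particular that one can impose

$$\int_{I_k}P_l\cdot y\,dt=0\qquad\text{for all }k,l\ge0. \tag{2.6}$$

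The polynomials in (2.6) are the same for every $k$. The following lemma makes it possible nevertheless to treat each interval separately. Orthogonality refers to $L^2(0,1)$.

**LEMMA 2.4.** *Let $E_1,E_2,\dots$ be disjoint intervals of positive length in $[0,1]$. There exist functions $h_\nu$, equal to $\pm1$ on $E_\nu$ and to $0$ elsewhere, polynomials $Q_\nu$, and a countable set $\mathcal P$ of polynomials such that*

(i) *$\int Q_\nu h_\nu=1$, and $\int Q_\nu h_i=0$ for $i\ne\nu$;*

(ii) *the orthogonal complement of $\mathcal P$ is the closed span $V$ of the $h_\nu$.*

PROOF. If $h$ is supported on $[0,L]$ and is orthogonal to the polynomials of degree less than $N$, then $h(t)-h(t-L)$ is orthogonal to those of degree at most $N$. By induction and rescaling, every interval carries a $\pm1$-valued function orthogonal to any given finite set of polynomials.

At stage $\nu$, choose $h_\nu$ on $E_\nu$ orthogonal to the finitely many polynomials chosen at earlier stages. Let $\Pi_\nu$ be the orthogonal projection onto $V_\nu=\operatorname{span}(h_1,\dots,h_\nu)$. Since polynomials are dense, the map $P\mapsto(\int Ph_i)_{i\le\nu}$ takes them onto $\mathbb R^\nu$. Hence $Q_\nu$ can be chosen to satisfy (i) for $i\le\nu$. Correcting polynomial approximations by a fixed right inverse of this map also shows that the polynomials in $V_\nu^\perp$ are dense in $V_\nu^\perp$. So for $0\le j\le\nu$ choose a polynomial $P_{j\nu}\perp V_\nu$ with

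$$\|P_{j\nu}-(t^j-\Pi_\nu t^j)\|_2\le1/\nu.$$

This completes stage $\nu$. Let $\mathcal P$ consist of all the $P_{j\nu}$.

The choice of the later $h_i$ gives (i) and $\mathcal P\perp V$. Conversely let $y\perp\mathcal P$, and let $\Pi$ be the projection onto $V$. Letting $\nu\to\infty$ gives $y\perp t^j-\Pi t^j$, that is, $y-\Pi y\perp t^j$, for every $j$. Hence $y=\Pi y$, which proves (ii).

Each $I_k$ will now be divided, up to a null set, into infinitely many intervals $E_{k0},E_{k1},\dots$ of positive length, called *cells*.

**LEMMA 2.5.** *The cells can be chosen so that there is a linear map $A$ with the following properties. The function $A\zeta$ is constant on each cell, and its value there is a bounded linear functional of $\zeta\in L^2$. If $|\zeta|\le1$ then $|A\zeta|\le2$. Finally,*

$$\int_{I_k}t^l(\zeta-A\zeta)\,dt=0,\qquad 0\le l<k. \tag{2.7}$$

PROOF. Work in $L^2(I_k)$. Let $\Pi$ be the orthogonal projection onto the polynomials of degree less than $k$, and let $\mathcal E$ be the projection which averages over each cell. The range of $\Pi$ is finite-dimensional, so

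$$\epsilon=\|(1-\mathcal E)\Pi\|=\|\Pi(1-\mathcal E)\|$$

tends to zero with the greatest length of a cell. If $\epsilon\le\frac12$, then $\Pi\mathcal E$ is invertible on the range of $\Pi$, with inverse of norm at most $2$. Define $P$ in that range by $\Pi\mathcal EP=\Pi(1-\mathcal E)\zeta$, and put $A\zeta=\mathcal E(\zeta+P)$ on $I_k$.

Then $\Pi A\zeta=\Pi\zeta$, which is (2.7). If $|\zeta|\le1$ then $\|P\|_2\le2\epsilon$. By equivalence of norms, $|P|\le1$ on $I_k$ once the cells of $I_k$ are short enough. This proves the lemma.

Fix these cells and apply Lemma 2.4 to all of them, writing $h_{kj}$ and $Q_{kj}$. A *register* is a function

$$y=\sum_{k,j}y_{kj}h_{kj},\qquad -1\le y_{kj}\le1.$$

For a register,

$$\int_{I_k}Q_{kj}\,y\,dt=y_{kj},\qquad \int_{I_i}Q_{kj}\,y\,dt=0\quad(i\ne k). \tag{2.8}$$

The coefficients of three registers $y^1,y^2,y^3$ form a point of the cube $[-1,1]^\Lambda$, where $\Lambda=\{1,2,3\}\times\mathbb N\times\mathbb N$ and $\mathbb N=\{0,1,\dots\}$. The cube has the product topology.

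**LEMMA 2.6.** *Let $\Gamma\subset[-1,1]^\Lambda$ be nonempty, compact and convex. On three unknowns with values in $[-1,1]$ one can impose the condition that they are registers whose coefficients form a point of $\Gamma$. Only $f$ depends on $\Gamma$, and it is bounded on $[0,1]$ independently of $\Gamma$.*

PROOF. Let $L_0,L_1,\dots$ list the linear forms in finitely many coordinates whose coefficients are rational and have absolute sum at most $1$. Put $b_l=\max_\Gamma L_l\in[-1,1]$. By the separation theorem, a point $a$ of the cube lies in $\Gamma$ exactly when $L_l(a)\le b_l$ for all $l$. Equivalently, there are numbers $\sigma_l\in[-1,1]$, necessarily unique, with

$$L_l(a)+\sigma_l=b_l-1.$$

Adjoin an unknown $v$ with values in $[-1,1]$. Use (2.6), with the polynomials of $\mathcal P$, on each of $y^1,y^2,y^3,v$. By Lemma 2.4(ii) this says that their restrictions to each $I_k$ lie in $V$, that is, that all four are registers.

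Fix a bijection $\pi$ from the disjoint union of $\Lambda$ and $\mathbb N$ onto $\mathbb N$, and consider the equations

$$v_{kj}=v_{k+1,j},\qquad y^i_{kj}=v_{k,\pi(i,k,j)}, \tag{2.9}$$

$$L_l\bigl((v_{0,\pi(\beta)})_{\beta\in\Lambda}\bigr)+v_{0,\pi(l)}=b_l-1. \tag{2.10}$$

Each involves finitely many coefficients, all belonging to $I_k$ or $I_{k+1}$ for one $k\ge0$. The inhomogeneous ones involve only $I_0$ and have right sides in $[-2,0]$.

By (2.8), each equation is of the form (2.4) for its own $k$, with $P_l$ made from the $Q_{kj}$ and $\tilde P_l$ from the $Q_{k+1,j}$. For these polynomials and every other integer in place of $k$, (2.4) reads $0=0$, again by (2.8). So after sorting the equations by $k$ modulo $4$, Lemma 2.3 imposes all of them.

By (2.9) the coefficients of $v$ do not depend on $k$ and include a copy of every $y^i_{kj}$. Then (2.10) is solvable exactly when $(y^i_{kj})\in\Gamma$, and it determines the remaining coefficients of $v$. This proves the lemma.

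PROOF OF LEMMA 2.1. For $\zeta\in S$ define $a(\zeta)\in[-1,1]^\Lambda$ by

$$a^1_{kj}=1,\qquad a^2_{kj}=\tfrac14\bigl(2+A\zeta|_{E_{kj}}\bigr),\qquad a^3_{kj}=\tfrac13\int_{I_k}t^j(\zeta-A\zeta)\,dt.$$

This map is affine and weakly continuous, and $S$ is weakly compact. Hence $\Gamma=a(S)$ is compact and convex.

Take unknowns $z$, $\xi$, $y^1,y^2,y^3$ with $0\le z\le1$, $|\xi|\le2$, $|y^i|\le1$. Impose the condition of Lemma 2.6, and add the inequalities

$$4|y^2|\le2+\xi,\qquad 4|y^1-y^2|\le2-\xi. \tag{2.11}$$

The finite sum $R_l=\sum_{i=0}^lQ_{il}$ is a polynomial. So by (2.6) one can also impose

$$\int_{I_k}\bigl[t^l(z-\xi)-3R_l\,y^3\bigr]dt=0\qquad\text{for all }k,l\ge0. \tag{2.12}$$

In any solution the coefficients of the registers are $a(\zeta)$ for some $\zeta\in S$. Since $|h_{kj}|=1$ on $E_{kj}$,

$$4|y^2|=2+A\zeta,\qquad 4|y^1-y^2|=2-A\zeta.$$

Thus (2.11) is equivalent to $\xi=A\zeta$. Moreover

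$$3\int_{I_k}R_l\,y^3\,dt=\int_{I_k}t^l(\zeta-A\zeta)\,dt$$

for all $k$ and $l$. For $k\le l$ this follows from (2.8) and the definition of $a^3_{kl}$. For $k>l$ both sides vanish, by (2.8) and (2.7). Hence (2.12) says that all moments of $z-\zeta$ vanish on every $I_k$, which is equivalent to $z=\zeta$.

It follows that $z\in S$, and that $z$ determines $\xi$, the registers and all the adjoined unknowns. The same equivalences show that each $\zeta\in S$ gives a solution.

Finally list $z$ first, and bring the range of every other unknown to $[0,1]$ by an affine substitution. This rescales columns of $D$ and $H$ and adds a fixed entire function to $f$. The set $S$ has entered only through the numbers $b_l$, so the lemma is proved.

## 3. PRIMAL PROBLEM

PROOF OF THEOREM 1. Under (H) the feasible $z$ are uniformly bounded [1, (2.4)]. The extremals therefore form a nonempty, convex, bounded and closed subset of $L^2$, which is weakly compact. Its image under $z\mapsto z_1$ is then admissible.

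For the converse it can be assumed that $R=1$, because multiplying $\gamma$ by a positive constant multiplies the extremals by that constant. Take $D,H,f$ from Lemma 2.1. Let $e$ be the $d$-vector of ones and $J$ the matrix of ones having the shape of $D$. Fix constants

$$c\ge\max_{[0,1]^2}|H|,\qquad N>|D|+c+C_0. \tag{3.1}$$

For $z=(y,\bar y)\ge0$, with $2d$ components, maximize $\int_0^1 e\cdot(y+\bar y)\,dt$ subject to

$$y+\bar y\le e, \tag{3.2}$$

$$(NJ+D)y+NJ\bar y\le f(t)+(N-ct)Je+\int_0^t\bigl[(cJ-H(t,s))y(s)+cJ\bar y(s)\bigr]ds. \tag{3.3}$$

By (3.1), $B\ge0$, $K\ge0$ and $\gamma>0$. The matrix $B$ is constant, and by (3.2) it has no zero column. So (H) holds. The data are entire and only $\gamma$ depends on $S$.

The objective is at most $d$, with equality exactly when $\bar y=e-y$. In that case (3.3) reduces to (2.1), which has a solution since $S$ is nonempty. Thus the extremals are precisely the pairs $(y,e-y)$ where $y$ solves (2.1) and $0\le y\le1$. Lemma 2.1 completes the proof.

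PROOF OF THE COROLLARY. Take $S=\{\zeta\}$. For (i) let $\zeta$ be the characteristic function of a measurable set such that it and its complement meet every interval in positive measure.

For (ii) choose increasing integers $M_i$, $i\ge1$, such that $\epsilon_N\le2^{-i-3}$ for $N>M_i/2$. Divide $(2^{-i},2^{1-i})$ into $2M_i$ equal parts, and let $\zeta$ be alternately $0$ and $1$ on them. Group these parts into $M_i$ consecutive pairs.

Let $M_{i-1}/2<N\le M_i/2$. A step function with at most $N$ jumps is constant on at least $M_i/2$ of the pairs. Each such pair contributes at least $2^{-i}/(2M_i)$ to its distance from $\zeta$. The distance is therefore at least $2^{-i-2}\ge\epsilon_N$.

## 4. DUAL PROBLEM

PROOF OF THEOREM 2. Let (H) hold with $\gamma>0$, and let $z$ and $w$ be extremals. For almost every $t$ with $w_i(t)>0$, (1.3) shows that row $i$ of (1.1) is an equality. Its right side is positive, so $b_{ij}z_j>0$ for some $j$. Then $b_{ij}\ge\delta$, and row $j$ of (1.2) is an equality. Hence for every $i$,

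$$\delta w_i(t)\le\max|\alpha|+\max|K|\int_t^1|w(s)|\,ds\quad\text{a.e.}$$

Summing over $i$ and using Gronwall's lemma bounds all dual extremals uniformly. Admissibility follows as in Section 3.

For the converse it can be assumed that $R=1$, this time by scaling $\alpha$. Apply Lemma 2.1 to the set of functions $\zeta(1-t)$, $\zeta\in S$, and keep (3.1). For $w=(y,\bar y)\ge0$, minimize $\int_0^1e\cdot(y+\bar y)\,dt$ subject to

$$y+\bar y\ge e, \tag{4.1}$$

$$\begin{aligned}(NJ-D)y+NJ\bar y\ge{}&-f(1-t)+(N-c(1-t))Je\\&+\int_t^1\bigl[(cJ+H(1-t,1-s))y(s)+cJ\bar y(s)\bigr]ds.\end{aligned} \tag{4.2}$$

This has the form (1.2), with every entry of $\gamma$ equal to $1$ and $K\ge0$. The matrix $B'$ is constant and nonnegative and has no zero row. So (H) holds, and only $\alpha$ depends on $S$.

The objective is at least $d$, with equality exactly when $\bar y=e-y$. In that case (4.2) becomes

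$$Dy(t)+\int_t^1H(1-t,1-s)y(s)\,ds\le f(1-t),$$

which says that $y(1-t)$ solves (2.1). Lemma 2.1 again completes the proof.

## 5. PROOF OF THEOREM 3

For part (a) let $\kappa(t,s)=\frac1{10}(t-\tau)\exp(ts)$, so that $|\kappa|<\frac13$ on the square. Take

$$B=\begin{pmatrix}1&1\\1&1\end{pmatrix},\qquad K(t,s)=\begin{pmatrix}0&0\\ \frac13+\kappa(t,s)&\frac13\end{pmatrix},$$

$$\gamma(t)=\begin{pmatrix}1\\ 1-\frac t3-\int_0^\tau\kappa(t,s)\zeta(s)\,ds\end{pmatrix},\qquad \alpha(t)=\begin{pmatrix}2-\int_\tau^1\kappa(s,t)\,ds\\2\end{pmatrix}.$$

These data are entire and satisfy (H). Let $w_2$ be the characteristic function of $(\tau,1]$, and put

$$w_1=2-w_2+\tfrac13\int_t^1w_2\,ds\ge1.$$

The second row of (1.2) is an equality. The slack in the first row is $0$ for $t\le\tau$ and is $\int_\tau^t\kappa(s,t)\,ds>0$ for $t>\tau$. So $w$ is feasible.

Whenever $z_1+z_2=1$ on $[0,1]$, the slack in the second row of (1.1) is

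$$\int_0^t\kappa(t,s)z_1(s)\,ds-\int_0^\tau\kappa(t,s)\zeta(s)\,ds. \tag{5.1}$$

Take $z_1=\zeta$ on $[0,\tau]$, $z_1=0$ afterwards, and $z_2=1-z_1$. Then (5.1) vanishes for $t\ge\tau$, and for $t<\tau$ it equals $-\int_t^\tau\kappa(t,s)\zeta(s)\,ds\ge0$. Thus $z$ is feasible, (1.3) holds, and $z$ and $w$ are extremal.

Any other extremal $z$ satisfies (1.3) with this $w$. Hence $z_1+z_2=1$ throughout, and on $(\tau,1)$ both $z_1$ and (5.1) vanish. Therefore

$$\int_0^\tau\exp(ts)\,(z_1(s)-\zeta(s))\,ds=0$$

on $(\tau,1)$, and so for all $t$. All moments of $z_1-\zeta$ on $[0,\tau]$ vanish, which proves (a).

For part (b), *piecewise analytic* means equal a.e., on each of finitely many subintervals, to a function analytic on the closure of that subinterval.

**LEMMA 5.1.** *Let $a_j(t)$ and $k_j(t,s)$, finite in number, be analytic on $[0,1]$ and $[0,1]^2$. Let $y$ be bounded and measurable on $[0,1]$, and suppose that a.e. on a subinterval*

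$$y(t)=\max_j\Bigl[a_j(t)+\int_0^tk_j(t,s)y(s)\,ds\Bigr]. \tag{5.2}$$

*Then $y$ is piecewise analytic on that subinterval. The same holds with $\min$ in place of $\max$, or with $\int_t^1$ in place of $\int_0^t$.*

PROOF. The variants reduce to (5.2) by changing the sign of $y$, or by absorbing the analytic function $\int_0^1k_j(t,s)y(s)\,ds$ into $a_j$. By compactness it suffices to treat a one-sided neighborhood of each point $t_0$ of the closed subinterval. Absorb $\int_0^{t_0}$ into $a_j$, translate $t_0$ to $0$, and reflect if necessary. The equation becomes $y=\max_j(a_j+V_jy)$ for small $t>0$, where the $V_j$ are Volterra operators with kernels analytic at the origin.

Order the real formal power series by the sign of the first nonzero coefficient. Truncation preserves weak inequalities and so commutes with $\max$. Hence if two series agree modulo $t^N$, their images under $\Phi\mapsto\max_j(a_j+V_j\Phi)$ agree modulo $t^{N+1}$. This map therefore has a fixed point $\Phi$, and $\Phi=a_i+V_i\Phi$ for some $i$.

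The linear equation $\psi=a_i+V_i\psi$ has a solution holomorphic near $0$, by successive approximations. Its formal solution is unique, so $\psi$ has Taylor series $\Phi$. Each $\psi-a_j-V_j\psi$ is analytic with a Taylor series that is nonnegative in the above order, and is thus nonnegative for small $t>0$. So $\psi$ satisfies the same equation as $y$ there. Gronwall's lemma gives $y=\psi$, and the lemma follows.

*The case $n=1$.* Every entry of $B$ is at least $\delta$. Rescaling the $z_j$ by analytic factors makes them all $1$. By successive approximations there is a continuous $w$ with

$$w=\max(0,\varphi_1,\dots,\varphi_m),\qquad \varphi_j(t)=\alpha_j(t)+\int_t^1K_j(s,t)w(s)\,ds.$$

This $w$ is feasible. By Lemma 5.1 it is piecewise analytic, and hence so are the $\varphi_j$. Therefore $[0,1]$ splits into finitely many intervals, on each of which either $w\equiv0$ or $w\equiv\varphi_j$ for some $j$.

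Define $z$ on these intervals from left to right. In the first case take $z=0$. In the second take $z_i=0$ for $i\ne j$, and let $z_j$ solve (1.1) with equality. This linear Volterra equation has a nonnegative solution since $\gamma,K\ge0$, and the solution is piecewise analytic by Lemma 5.1. Since (1.3) holds, $z$ is extremal.

*The case $m=1$.* By continuity each entry of $B$ is identically zero or everywhere at least $\delta$. Rows of the first kind always hold and can be dropped. Dividing the others by their entries makes every entry of $B$ equal to $1$. If some $\gamma_i\equiv0$, Gronwall's lemma shows that only $z=0$ is feasible. So assume that $\gamma>0$ except at finitely many points.

Let $z$ and $w$ be extremals, and define the continuous function

$$\varphi(t)=\alpha(t)+\int_t^1K'(s,t)w(s)\,ds.$$

Where $w\ne0$, (1.3) gives first $z>0$ and then $|w|=\varphi$. Where $w=0$, (1.2) gives $\varphi\le0$. Thus $|w|=\max(\varphi,0)$ a.e.

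For $t_0\in[0,1]$ the function $a(t)=\alpha(t)+\int_{t_0}^1K'(s,t)w(s)\,ds$ is analytic, and

$$|\varphi(t)-a(t)|\le\max|K|\,\Bigl|\int_{t_0}^t|\varphi(s)|\,ds\Bigr|. \tag{5.3}$$

If $a\equiv0$ for some $t_0$, Gronwall's lemma gives $\varphi\equiv0$. Then $w=0$ and $\alpha=0$, so the zero function is extremal.

Otherwise, at each $t_0$ the function $a$ vanishes to some finite order $N\ge0$. By (5.3) and Gronwall's lemma $\varphi=O(|t-t_0|^N)$, and then $\varphi=a+O(|t-t_0|^{N+1})$. So the zeros of $\varphi$ have no accumulation point, and are finite in number. By (1.3), $z=0$ on the intervals where $\varphi<0$, while on those where $\varphi>0$

$$z(t)=\min_i\Bigl[\gamma_i(t)+\int_0^tK_i(t,s)z(s)\,ds\Bigr].$$

Lemma 5.1 shows that $z$ is piecewise analytic, and Theorem 3 is proved.
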